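\documentclass[letterpaper,12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\envy}{\mathit{envy}}

\title{A Direct Proof of the Equivalence of\\ Two Models of Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalised cut and choose (GCC) protocols and branch choice (BC) protocols are two ways of describing the division of a whole cake by a finite tree. Goldberg and Iaru proved that they have the same expressive power up to strong envy equivalence, where the conditions tested by a GCC protocol depend on which pieces have been cut or chosen. Their translation from BC to GCC goes through a ``cuts before choices'' normal form, and then has the agents set aside a strip of cake that none of them values.

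We give a proof that needs neither step. To select one of $k$ branches, an agent makes $k$ cuts, and the protocol tests which is leftmost and ignores them from then on. The argument makes no use of valuations, and shows that each agent can force exactly the same sets of allocations before and after the translation. We also give a short, separate proof of the normal form.
\end{abstract}

\section{Introduction}

In cake cutting, several agents with different tastes share out a divisible resource by following a protocol; see Robertson and Webb \cite{RW} for background. A statement about all protocols needs a formal model of what a protocol may do, and when there are several models, one would like to know whether the choice between them matters.

In the \emph{generalised cut and choose} (GCC) model of Br\^anzei et al.\ \cite{BCKP}, agents cut pieces and take pieces, and the protocol branches by testing what they have done. In the \emph{branch choice} (BC) model of Goldberg and Iaru \cite{GI}, there are no tests: the agents select the branches themselves, and the cake is handed out at the leaves. The main result of \cite{GI} is that, under the definitions recalled in Section~\ref{sec:background}, a protocol in either model has a counterpart in the other in which each agent can secure the same simultaneous bounds on envy.

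The harder direction is from BC to GCC, since a GCC protocol has no instruction for asking an agent to select a branch. The proof in \cite{GI} encodes the selection by having the agent \emph{take} one of several pieces. Taking a piece changes the allocation, so the agents must first produce a strip that is worthless to all of them. This strip has to be divided among agents, nodes and branches, its unused parts have to be allocated, and one has to argue that the envy guarantees survive. The construction is applied to a normal form in which all cuts precede all choices, itself the product of four earlier results \cite[Theorems 2, 4 and 6, Lemma 5]{GI}.

In this paper, the selection is encoded by having the agent \emph{cut}. A cut transfers no cake, so it can be made anywhere, at any time, and then disregarded. This turns the translation into a node-by-node substitution that leaves the allocation exactly as it was. The normal form, the strip and the reasoning about valuations are no longer needed, and one backward induction verifies both directions.

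\subsection{Related Work}

The closest work is that of Goldberg and Iaru \cite{GI}, which contains the only earlier proof of the equivalence that we know of. Our translation from GCC to BC is theirs, written as a single recursion. In the other direction, two ingredients are also theirs: reading a branch choice off an auxiliary action with an if-else node, and splitting an interval along the cuts it contains \cite[Theorem 8, Remark 1]{GI}. Our contribution is to use disregarded cuts as the auxiliary action.

Br\^anzei et al.\ \cite{BCKP} already test for a leftmost cut in their implementation of the Dubins--Spanier protocol, and their Algorithm~1 branches on the order of three cuts made by one agent. Their version of the model can also test whether two cuts are at exactly the same position. Remark~\ref{rem:ties} shows that the equivalence fails if such tests are admitted.

Our correctness arguments use standard ideas about games. Treating consecutive moves of one player as a single move goes back to Thompson \cite{Thompson}. For the comparison of games by the sets of outcomes that players can force, see van Benthem \cite{vB}.

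\section{Background}\label{sec:background}

\subsection{Setting}

There are $n$ agents, and an \emph{allocation} $(X_1,\dots,X_n)$ divides the whole cake $[0,1]$ into finite unions of intervals, possibly empty, that overlap only at endpoints. Agent $i$ has a non-negative additive valuation $V_i$ with $V_i([0,1])=1$. It is divisible: an interval has an initial segment worth any prescribed fraction of its value. Single points are worth $0$. We write $\envy(i,j)=\max(V_i(X_j)-V_i(X_i),0)$.

Protocols are finite trees, every run ends in an allocation, and agents see all earlier moves. A \emph{history} is the sequence of moves made so far.

Cuts have names, and we keep them in a left-to-right \emph{list} that begins with $0$ and ends with $1$. A \emph{piece} is the part of the cake between two consecutive entries. Cutting a piece inserts a new entry between its endpoints. As in \cite{GI}, this is so even when the cut is made at an endpoint, in which case one of the new pieces has length zero. If $x$ precedes $y$ in the list, the \emph{interval} $[x,y]$ consists of the pieces between them.

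\subsection{Generalised Cut and Choose (GCC) Protocols}

A GCC protocol is built from the following nodes, where $S$ is a set of intervals specified by the names of their endpoints.
\begin{itemize}
\item \emph{Cut} nodes: a given agent picks an interval $I\in S$ and cuts any piece $p$ of $I$ at any point.
\item \emph{Choose} nodes: a given agent picks an interval $I\in S$ and keeps it.
\item \emph{If-else} nodes: the protocol continues to a child determined by the \emph{record}, which is the sequence of intervals and pieces picked so far.
\end{itemize}
Only if-else nodes have more than one child. The record determines the order of the list, so an if-else node may test whether one cut precedes another. These are the conditions allowed in \cite[Section 2.2]{GI}.

Call a GCC protocol \emph{restricted} if every interval it offers is a single piece. Both the restricted and the unrestricted model appear in \cite[Remark 1]{GI}, and our proof covers both.

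\subsection{Branch Choice (BC) Protocols}

A BC protocol is built from the following nodes.
\begin{itemize}
\item \emph{Cut} nodes, with one child: a given agent cuts a given piece at any point.
\item \emph{Choose} nodes: a given agent selects the child to continue to.
\item \emph{Leaves}: each piece goes to an agent specified by the leaf.
\end{itemize}
The path to a node determines the order of the list, so a piece can be specified either by its rank or by the names of its endpoints.

\subsection{Equivalence of Protocols}

Two protocols are \emph{strongly envy-equivalent} \cite{GI} if, for each agent $i$, set $J$ of other agents and numbers $M_j\in[0,1]$, agent $i$ can guarantee
\begin{equation}\label{eq:envy}
\envy(i,j)\le M_j \quad\text{for all } j\in J
\end{equation}
in one protocol exactly when they can in the other.

A stronger notion is easier to work with. Agent $i$ can \emph{force} a set $\cA$ of allocations if $i$ has a strategy under which the run ends in $\cA$, whatever the other agents do. We call two protocols \emph{equivalent} if each agent can force the same sets in both. For any $V_i$, guaranteeing \eqref{eq:envy} means forcing the set of allocations that satisfy it. Hence \emph{equivalent protocols are strongly envy-equivalent}, whether guarantees are taken for a fixed valuation or over all valuations. For the same reason, they give the same guarantees on value and on total envy.

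\section{Translating Between the Models}

Section~\ref{sec:turns} gives a criterion for equivalence, and Section~\ref{sec:main} uses it to prove the main result. Sections~\ref{sec:variants} and~\ref{sec:normal} deal with variants of the models and with the normal form. The main result does not depend on them.

\subsection{Replacing Moves by Turns}\label{sec:turns}

We say that $\cQ$ \emph{refines} $\cP$ if play in $\cQ$ can be divided into \emph{turns}, each standing for a move of $\cP$, so that the following holds whenever the turns played so far stand for a history $h$ of $\cP$.
\begin{enumerate}
\item[(a)] If agent $j$ is to move at $h$, then the next turn consists of moves by $j$ alone, and the moves it can stand for are exactly the legal moves at $h$.
\item[(b)] If $h$ is a complete run, then $\cQ$ goes on to end with the same allocation.
\end{enumerate}

\begin{lemma}\label{lem:turns}
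If $\cQ$ refines $\cP$, then $\cP$ and $\cQ$ are equivalent.
\end{lemma}

\begin{proof}
Fix $i$ and $\cA$, and call a history \emph{good} if $i$ can force $\cA$ from it. We show by backward induction on $h$ that a sequence of turns $h'$ standing for $h$ is good if and only if $h$ is. For a complete run, this follows from (b). Otherwise, let $j$ be the agent to move. Then $h$ is good exactly when some move (if $j=i$) or every move (if $j\neq i$) leads to a good history. The same is true of $h'$ with turns in place of moves, because the entire turn belongs to $j$. By (a) and the induction hypothesis, the two conditions agree. The empty history gives the lemma.
\end{proof}

\subsection{Equivalence of BC and GCC Protocols}\label{sec:main}

\begin{theorem}\label{thm:gcc-bc}
Every GCC protocol, restricted or not, is equivalent to a BC protocol.
\end{theorem}

\begin{proof}
\textbf{Construction:} A record $r$ determines the order of the list and the outcome of each if-else node, and hence what happens next. There are finitely many records. Define a BC tree $T(r)$ for each of them, longest first.
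\begin{itemize}
\item \textbf{If agent $i$ is to cut in $S$:} agent $i$ selects among branches indexed by the pairs $(I,p)$, where $I\in S$ and $p$ is a piece of $I$. In branch $(I,p)$, agent $i$ cuts $p$, and $T(r,(I,p))$ follows.
\item \textbf{If agent $i$ is to choose from $S$:} agent $i$ selects among the branches $T(r,I)$, for $I\in S$.
\item \textbf{If the run is over:} $T(r)$ is a leaf giving each piece to the agent who took an interval containing it. There is exactly one such agent, as we see from the run with record $r$ in which every cut bisects its piece, so that all pieces have positive length.
\end{itemize}

\textbf{Correctness:} Let a turn be a branch selection together with the ensuing cut, if any. Turns correspond one-to-one to the moves of the GCC protocol, and the allocations agree. So the tree of the empty record refines that protocol, and Lemma~\ref{lem:turns} applies.
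\end{proof}

\begin{theorem}\label{thm:bc-gcc}
Every BC protocol is equivalent to a GCC protocol, which can be taken to be restricted.
\end{theorem}

\begin{proof}
\textbf{Construction:} Given a BC protocol $\cP$, specify its pieces by the names of their endpoints, and form $\cQ$ by replacing each node as follows.
\begin{itemize}
\item \textbf{If agent $i$ cuts $[x,y]$:} use a cut node for $i$ with $S=\{[x,y]\}$, keeping the name of the new cut.
\item \textbf{If agent $i$ selects one of $k$ branches:} agent $i$ makes $k$ new cuts $s_1,\dots,s_k$, called \emph{signals}, each with $S=\{[0,1]\}$. An if-else node then continues to branch $b$, where $s_b$ is the first of these $k$ signals in the list.
\item \textbf{At a leaf:} for each piece $[x,y]$ that the leaf gives to an agent $i$, use a choose node for $i$ with $S=\{[x,y]\}$.
\end{itemize}

\textbf{Correctness:} Let a turn be the replacement of one non-leaf node. Deleting all signals from the list of $\cQ$ always leaves the list of $\cP$. So at a cut node the same points are available in both protocols, and at a leaf the allocations agree. At a choose node, every placement of the signals selects some branch, and agent $i$ can select any branch $b$ by placing $s_b$ at $0$ and the others at $1$. Thus $\cQ$ refines $\cP$, and Lemma~\ref{lem:turns} applies.

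\textbf{Restricted form:} Rewrite $\cQ$ from the root down, so that the order of the list is known at each node. At a cut node, offer the pieces of its interval in place of the interval, and add an if-else node leading to a separate copy of the subtree for each piece. In each copy, the order is again known. At a choose node, hand over the pieces of its interval one at a time. The result is restricted, and the agents face the same decisions with the same outcomes as in $\cQ$.
\end{proof}

Together, the two theorems give the main result of \cite{GI} (Theorems 7 and 8 and Remark~1 there).

\begin{corollary}\label{cor:main}
BC protocols, GCC protocols and restricted GCC protocols, as defined in Section~\ref{sec:background}, have the same expressive power up to equivalence, and therefore up to strong envy equivalence.
\end{corollary}

\subsection{Variants of the Models}\label{sec:variants}

In an \emph{extended} BC protocol \cite[Section 3.3]{GI}, cut nodes and leaves may refer to intervals $[x,y]$ that contain other cuts, as long as the tree ensures that $x$ comes before $y$. Corollaries 3 and 9 of \cite{GI} follow with no further construction.

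\begin{corollary}
Every extended BC protocol is equivalent to a BC protocol, and can be converted in polynomial time to an equivalent (unrestricted) GCC protocol.
\end{corollary}

\begin{proof}
The substitution in Theorem~\ref{thm:bc-gcc} offers the same cut points, branches and allocations whether or not $x$ and $y$ are consecutive, so it applies to extended protocols. For a tree with $N$ nodes, it replaces each node by $O(N)$ nodes, and so produces $\cQ$ in polynomial time. Theorem~\ref{thm:gcc-bc} converts $\cQ$ to a BC protocol.
\end{proof}

\begin{remark}\label{rem:ties}
Suppose that if-else nodes could compare the numerical positions of cuts, including for equality, as in \cite{BCKP}. The construction of $\cQ$ in Theorem~\ref{thm:bc-gcc} would still work, with ties between signals broken by index. However, Theorem~\ref{thm:gcc-bc} would be false, even for strong envy equivalence. The following example adapts the unattained optimum in \cite[Section 3]{BCKP}.

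Agent 1 cuts at $x$. If $x>0$, agent 2 receives $[0,x]$ and agent 3 receives $[x,1]$. If $x=0$, agent 2 receives everything. For every valuation and every $M>0$, agent 1 can guarantee $\envy(1,2)\le M$. For the uniform valuation, agent 1 cannot guarantee $\envy(1,2)=0$.

In a BC protocol, by contrast, the best bound is attained for each valuation. The function $z\mapsto V_1([0,z])$ is monotone and onto $[0,1]$, hence continuous, so at each leaf $\envy(1,2)$ is continuous in the cut positions. Work up the tree, minimising at agent 1's nodes and maximising at the others, and write a cut in $[x,y]$ as $(1-\lambda)x+\lambda y$ with $\lambda\in[0,1]$. Each extremum is over a fixed compact set, so it is attained and is continuous in the earlier cuts. The value at the root is therefore the least bound that agent 1 can guarantee.
\end{remark}

\subsection{The ``Cuts Before Choices'' Form}\label{sec:normal}

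We have not needed the normal form of \cite[Theorem 6]{GI}, but it too has a direct proof. The agents mark in advance every point at which they might later want to cut.

\begin{theorem}\label{thm:normal}
Every BC protocol is equivalent to a BC protocol in which no cut node lies below a choose node.
\end{theorem}

\begin{proof}
\textbf{Construction:} Number the cut nodes of the given protocol $\cP$ as $v_1,\dots,v_m$, with ancestors before descendants. The new protocol $\cQ$ has two phases.

The first phase has $m$ rounds. In round $t$, the agent who cuts at $v_t$ makes $N_t$ cuts, from left to right, in each piece present at the start of the round. Call these cuts \emph{$t$-marks}, and let $c_t$ be their total number. We take $N_1=1$ and $N_t=c_1\cdots c_{t-1}$. This phase is a chain of BC cut nodes, so the order of all marks in the list is fixed.

The second phase runs $\cP$, except that an agent who would cut $[x,y]$ at $v_t$ instead selects a $t$-mark between $x$ and $y$ in the list, at a choose node with one branch for each such mark. There is at least one, because $x$ and $y$ were in the list before round $t$. At a leaf, each piece goes to the agent to whom $\cP$ gives the interval containing it.

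\textbf{Correctness:} Suppose that a set $C$ of agents has a joint strategy $\sigma$ forcing $\cA$ in $\cP$. We claim that $C$ can force $\cA$ in $\cQ$. Consider a round $t$ played by a member of $C$. The second phase can reach $v_t$ in at most $N_t$ ways, since each way is determined by one $s$-mark for each ancestor $v_s$ of $v_t$. These marks have already been placed, so each way gives a known history of $\cP$, at which $\sigma$ prescribes a point of the interval to be cut. The agent puts a $t$-mark at that point, in a piece of that interval, for every one of these ways, and places the remaining marks arbitrarily. In the second phase, $C$ can then follow $\sigma$ throughout, which proves the claim.

If agent $i$ can force $\cA$ in $\cP$, the claim with $C=\{i\}$ shows that $i$ can do so in $\cQ$. If $i$ cannot, then by backward induction the other agents can jointly force the complement of $\cA$ in $\cP$. By the claim they can do so in $\cQ$, and so $i$ cannot force $\cA$ there.
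\end{proof}

\section{Conclusions and Future Work}

\subsection{Conclusion}

A GCC protocol can ask an agent any question with finitely many answers, by having the agent make cuts and inspecting their order. This observation supplies the harder half of Goldberg and Iaru's equivalence. Since no cake changes hands while the question is answered, the translation preserves every guarantee an agent has about the final allocation.

\subsection{Future Work}

\paragraph{Size of the translations}
The translation from BC to unrestricted GCC protocols has polynomial size. The translations to BC and to restricted GCC protocols copy subtrees, and the number of marks in Theorem~\ref{thm:normal} grows very quickly. We have not determined how much of this growth is unavoidable.

\paragraph{Tests for coinciding cuts}
The example in Remark~\ref{rem:ties} turns on whether an optimal bound is attained. It would be useful to characterise the protocols with numerical tests that do have a strongly envy-equivalent BC protocol.

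\end{document}
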